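# A sharp threshold for exact truncation by the nested group lasso in the fine-knot limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated functional generalized linear models can be fitted by adding a nested group lasso penalty to a penalized B-spline likelihood. It is asked whether the exact zeros created by this penalty survive when the knots are refined and the data are held fixed. For nondegenerate data and a suitably scaled tuning parameter, the estimates converge, and any limiting truncation point short of the right endpoint must be a zero of the residual score function. More is proved when the law of the predictor is absolutely continuous with respect to that of a fractional Brownian motion with a Gaussian starting value. If the Hurst index $H$ is below $1/2$, truncation almost surely disappears in the limit. If $H=1/2$, it can occur only where a normalized penalty is at least $\kappa_*\approx0.765$, a constant given by the zero of a parabolic cylinder function. Both statements hold for fixed and adaptive weights. Conversely, for fixed weights and equivalent predictor laws, the limit estimator truncates with positive probability above this threshold when $H=1/2$, and at every penalty level when $H>1/2$.

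*Keywords:* Functional generalized linear models; Nested group lasso; Penalized B-splines; Brownian slow points

## 1. Introduction

When a curve is used to predict a scalar outcome, it is often important to know for how long the curve matters. In the functional generalized linear model with canonical link, the response $Y$ has conditional density

$$f(y;X)=c(y)\exp\left\{\frac{y\theta_0-b(\theta_0)}{\varphi}\right\},\qquad \theta_0=\alpha_0+\int_0^1\beta_0(t)X(t)\,dt, \tag{1}$$

and the model is called truncated if $\beta_0$ vanishes beyond some $\delta_0<1$.

For linear models, Hall and Hooker (2016) penalized the truncation point directly, and Guan et al. (2020) applied a nonconvex nested group bridge penalty to B-spline coefficients. Liu et al. (2022) obtained a convex method for (1) by adding a nested group lasso penalty (Zhao et al., 2009) to the criterion of Cardot and Sarda (2005). The estimated truncation point is then read off from the exact zeros of the fit. The consistency theorems of Guan et al. and Liu et al. restrict the growth of the number of knots relative to the sample size. In practice many knots are used, since they limit the resolution of the truncation point and the roughness penalty is expected to make their number immaterial. Liu et al., for example, use 100 basis functions with as few as 200 observations.

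We ask whether the nested group lasso still truncates when the knots become dense. The answer turns out to depend on the roughness of the predictor. For fractional Brownian predictors rougher than Brownian motion, it almost surely does not. For Brownian predictors, it can do so only where a normalized penalty reaches an explicit constant, which depends neither on the response family nor on the order or strength of the roughness penalty. For fixed weights, we show that this constant is sharp for the limit estimator and that smoother fractional Brownian predictors have no threshold. The results are exact at a fixed sample size.

The closest work on the penalty is finite-dimensional. Jenatton et al. (2011) computed its proximal operator in one pass through the groups, and Yan and Bien (2017) showed that its shrinkage compounds exponentially with depth. On the probabilistic side, our threshold is related to those for slow points of Brownian motion (Kahane, 1976; Davis, 1983; Greenwood and Perkins, 1983), which concern square-root boundaries for a single path. Here the boundary is replaced by a differential equation, and the path is a combination of $n$ Brownian motions whose coefficients depend on all of them.

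Section 2 defines the estimators and Section 3 gives their deterministic properties. The main theorems are in Section 4 and their scope is discussed in Section 5. All proofs are in the Appendix.

## 2. Methodology

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X$ continuous. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Fix $1\le m<n$ and $\lambda_s>0$, and let $\mathcal W$ be the Sobolev space of functions with $m$ derivatives in $L^2$. For $\beta\in\mathcal W$, put

$$\mathcal L(\alpha,\beta)=\frac1n\sum_{i=1}^n\{b(\theta_i)-Y_i\theta_i\}+\frac{\lambda_s}{2}\|\beta^{(m)}\|^2,\qquad \theta_i=\alpha+\langle X_i,\beta\rangle .$$

The tail norm and truncation point of a function are

$$N_\beta(t)=\Big(\int_t^1\beta^2\Big)^{1/2},\qquad \delta(\beta)=\min\{t\in[0,1]:N_\beta(t)=0\}.$$

Thus $\delta(\beta)=1$ means that there is no truncation.

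Let $\phi_1,\dots,\phi_{q+k}$ be the B-splines of order $q>m$ with knots $t_j=\min(j\Delta,1)$, where $\Delta=1/(k+1)$. The estimator $(\hat\alpha_k,\hat\beta_k)$ of Liu et al. (2022) minimizes

$$\mathcal L(\alpha,\beta)+\lambda_t\sum_{j=0}^k\hat w_j\Big(\sum_{l>j}\eta_l^2\Big)^{1/2},\qquad \beta=\sum_l\eta_l\phi_l, \tag{2}$$

and $\hat\delta_k=\delta(\hat\beta_k)$. We treat two kinds of weights.

- **(W1)** *Fixed weights:* $\hat w_j=\Delta w(t_j)$, where $w$ is nonrandom, positive and continuous on $[0,1]$.
- **(W2)** *The adaptive weights of Liu et al.:* $\hat w_j^{-1}=\sum_{l>j}\bar\eta_l^2$, where $\bar\beta_k=\sum_l\bar\eta_l\phi_l$ comes from minimizing $\mathcal L$ over splines. Here we set $w=N_{\bar\beta}^{-2}$, where $(\bar\alpha,\bar\beta)$ minimizes $\mathcal L$ over $\mathbb R\times\mathcal W$.

We take $\lambda_t=\lambda\Delta^{1/2}$ with $\lambda>0$. As shown in the Appendix, a larger order sends $\hat\beta_k$ to zero and a smaller one removes the penalty in the limit. The *limit estimator* $(\hat\alpha,\hat\beta)$ minimizes

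$$Q(\alpha,\beta)=\mathcal L(\alpha,\beta)+\lambda\int_0^1w(t)N_\beta(t)\,dt \tag{3}$$

over $\mathbb R\times\mathcal W$, and $\hat\delta=\delta(\hat\beta)$. Its residuals, residual scale and residual score function are

$$\hat r_i=Y_i-b'(\hat\alpha+\langle X_i,\hat\beta\rangle),\qquad \hat s^2=\frac1n\sum_i\hat r_i^2,\qquad \hat S(t)=\frac1n\sum_i\hat r_iX_i(t).$$

We assume throughout that $b\in C^2(\mathbb R)$, that $b''>0$, and that $b(\theta)-y\theta$ is bounded below for each possible response $y$. This covers the normal, binomial and Poisson families. The data are called *regular* if

1. the $Y_i$ are not all equal;
2. no nonzero polynomial $p$ of degree less than $m$ makes all the $\langle X_i,p\rangle$ equal;
3. under (W2), the minimizer $(\bar\alpha,\bar\beta)$ exists and $\bar\beta(1)\neq0$.

## 3. Optimality conditions

### 3.1. The fine-knot limit

Given continuous functions $S$ and $v>0$, call $\tau\in[0,1)$ *admissible* for $(S,v)$ if

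$$\langle S,h\rangle\le\int_\tau^1vN_h\quad\text{for all bounded measurable $h$ vanishing on $[0,\tau)$.}$$

Taking $h=S1_{[\tau,\tau+u]}$ shows that an admissible point satisfies

$$\|S\|_{L^2[\tau,\tau+u]}=O(u),\qquad u\downarrow0, \tag{4}$$

and hence $S(\tau)=0$. Let $\mathcal D$ consist of $\hat\delta$ and all limit points of $\hat\delta_k$ as $k\to\infty$.

**Proposition 1.** *For regular data, under (W1) or (W2), $\hat\beta_k\to\hat\beta$ uniformly and $\hat\delta=\min\mathcal D$. Every $\tau\in\mathcal D\cap[0,1)$ is admissible for $(\hat S,\lambda w)$, and in particular $\hat S(\tau)=0$.*

The lasso sets a coefficient to zero when its score lies in an interval that widens with the penalty. Here the score must vanish exactly at the truncation point, however large the penalty is.

**Corollary 1.** *If the data are regular and the sample covariance $n^{-1}\sum_i(Y_i-\bar Y)X_i(t)$ has no zero in $[0,1]$, then $\mathcal D=\{1\}$ for all sufficiently large $\lambda$.*

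### 3.2. A differential equation for admissibility

To decide which zeros are admissible, consider the inequality

$$\langle S,h\rangle\le\int_a^{a'}vN_h+\rho\|h\|\quad\text{for all bounded $h$ vanishing outside $[a,a']$.} \tag{5}$$

The next result is a continuous counterpart of the recursion of Jenatton et al. (2011).

**Proposition 2.** *Let $S$ and $v>0$ be continuous on $[a,a']$.*

*(a) Suppose that $R\ge0$, that $R^2$ is absolutely continuous, and that $(R^2)'\le2vR-S^2$ almost everywhere. Then (5) holds with $\rho=R(a)$. In particular, it holds with $\rho=\|S\|_\infty^2/(2\min v)$.*

*(b) If (5) holds with $\rho\geq0$, any solution of $R'=v-S^2/(2R)$ with $R(a)>\rho$ stays positive on $[a,a']$.*

At distance $u$ from a zero of $R$, the term $2vR$ is $O(u)$, while $S^2$ has order $u^{2H}$ for a path with Hurst index $H$. The terms balance at $H=1/2$, where a constant must decide the outcome. Define $\kappa_*$ as the unique positive root of

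$$\int_0^\infty\Big(\frac{z^2}{2}-\kappa\Big)\exp\Big\{-\frac12\Big(\frac{z^2}{2}-\kappa\Big)^2\Big\}\,dz=0. \tag{6}$$

Equivalently, $D_{1/2}(-\kappa_*)=0$ for the parabolic cylinder function $D_{1/2}$. Numerically, $\kappa_*\approx0.765$.

## 4. Threshold properties

Let $B^H$ be standard fractional Brownian motion with $0<H<1$, let $\xi\sim N(0,\sigma_0^2)$ be independent of it, and let $\mu_H$ be the law of $\xi+B^H$. We use the following assumptions.

- **(A1)** For some $\sigma>0$ and $\sigma_0\ge0$, the law of $X/\sigma$ is absolutely continuous with respect to $\mu_H$.
- **(A2)** The two laws in (A1) are equivalent, and $\sigma_0>0$.

With $H=1/2$, (A1) covers Brownian motion plus any independent continuously differentiable random curve. It is preserved by conditioning on $\|X\|\le C$, so bounded predictors are allowed. The stationary Ornstein–Uhlenbeck process satisfies (A2). Under (A1), the second regularity condition holds almost surely. No assumption is made on $\beta_0\in L^2[0,1]$.

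Define the normalized penalty

$$\hat\kappa(t)=\frac{\sqrt n\,\lambda w(t)}{\sigma\hat s}. \tag{7}$$

In the notation of (2), its numerator is the limit of $\sqrt n\,\lambda_t\hat w_j\Delta^{-3/2}$ as $t_j\to t<1$.

**Theorem 1.** *Assume (A1), and either (W1) or (W2). The following hold almost surely on the event that the data are regular.*

*(a) If $H<1/2$, then $\mathcal D=\{1\}$, simultaneously for all $\lambda,\lambda_s>0$.*

*(b) If $H=1/2$ and $\lambda,\lambda_s$ are fixed, every $\tau\in\mathcal D\cap[0,1)$ satisfies $\tau>0$ and $\hat\kappa(\tau)\ge\kappa_*$.*

In particular, for Brownian predictors, $\hat\delta_k\to1$ whenever $\hat\kappa<\kappa_*$ on $[0,1)$. Part (b) remains true when the tuning parameters are selected from a fixed countable grid by any rule, including BIC.

The converse is less direct, because the roughness penalty can carry the estimate past an admissible point. For $H=1/2$, we show that above $\kappa_*$ admissible points occur in clusters that force the estimate to vanish exactly.

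**Theorem 2.** *Assume (A2) and (W1). Let $t_0\in(0,1)$, let $y$ be a nonconstant vector of possible responses, and put $s_y^2=n^{-1}\sum_i(y_i-\bar y)^2$. Suppose that either $H>1/2$, or*

$$H=1/2\quad\text{and}\quad\frac{\sqrt n\,\lambda w(t_0)}{\sigma s_y}>\kappa_*.$$

*Then, for every $\epsilon>0$,*

$$P\big(|\hat\delta-t_0|\le\epsilon,\ |\hat s-s_y|\le\epsilon\ \big|\ (Y_1,\dots,Y_n)=y\big)>0.$$

For normal responses, the law of $s_y$ has support $[0,\infty)$, so the two theorems combine into an exact description.

**Corollary 2.** *Assume normal responses, (W1), and (A2) with $H=1/2$. For all $n>m$ and $\lambda,\lambda_s>0$, the event $\{\hat\delta<1\}$ has positive probability. Conditionally on this event, the support of $(\hat\delta,\hat\kappa(\hat\delta))$ is exactly $[0,1]\times[\kappa_*,\infty)$.*

These results do not conflict with Theorem 2 of Liu et al. (2022), which gives sufficient rate conditions for consistency when $k$ grows in a restricted way with $n$. They show that the number of knots cannot be ignored. It has a vanishing effect on the estimated function, yet it can determine whether the estimate is truncated at all.

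## 5. Discussion

With dense knots, exact truncation by the nested group lasso requires a zero of the residual score after which the score grows slowly enough. For Brownian predictors, the existence of such zeros is governed by $\kappa_*$.

The results concern exact zeros, and an untruncated tail may still be numerically small. Presmoothed predictors are covered by Proposition 1 and Corollary 1, but not by (A1). Theorem 2 concerns the limit estimator with fixed weights and gives no numerical lower bound on the probability. We have not proved its analogue for adaptive weights, or that $\hat\delta_k\to\hat\delta$ when $\hat\delta<1$.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\mathbf X=(X_1,\dots,X_n)$. Dividing $X$ by $\sigma$ and multiplying $\beta$ by $\sigma$ replaces $(\lambda_s,\lambda w)$ by $(\lambda_s/\sigma^2,\lambda w/\sigma)$, so we take $\sigma=1$. Put

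$$J_S(\beta)=-\langle S,\beta\rangle+\frac{\lambda_s}2\|\beta^{(m)}\|^2+\lambda\int_0^1wN_\beta .$$

By convexity, $(\alpha,\beta)$ minimizes $Q$ if and only if its residuals sum to zero and $\beta$ minimizes $J_S$ for its own residual score $S$.

### A.1. Deterministic results

**Lemma 1.** *For regular data, $Q$ has a unique minimizer and $\hat r\ne0$. For fixed responses, the regular $\mathbf X$ form an open set in the $L^1$ norm, on which $\hat r$ is locally Lipschitz.*

*Proof.* We have $c\le w(t)\le C/(1-t)$ and

$$|N_\beta(t)-N_{\tilde\beta}(t)|\le\|\beta-\tilde\beta\|_\infty(1-t)^{1/2}, \tag{8}$$

so $Q$ is continuous. The likelihood term is bounded below, and $\|\beta^{(m)}\|+\int N_\beta$ is an equivalent norm on $\mathcal W$. Hence $\beta$ is bounded on sublevel sets of $Q$. So is $\alpha$, because $\bar Y$ is interior to the range of $b'$. A minimizer therefore exists. The second regularity condition makes $\mathcal L$ strongly convex on bounded sets, which gives uniqueness. If $\hat r=0$, then $\hat\beta$ minimizes $J_0$, so $\hat\beta=0$ and the $Y_i$ are equal, a contradiction.

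Suppose that a convex function is strongly convex near its minimizer, and that another convex function differs from it there by an $\epsilon$-Lipschitz term. For small $\epsilon$, the second has a minimizer within $C\epsilon$ of the first. Moving $\mathbf X$ by $\epsilon$ in $L^1$ changes $\mathcal L$ by a term that is $C\epsilon$-Lipschitz on bounded sets. Under (W2), $\bar\beta$ thus moves by at most $C\epsilon$ uniformly, and $w(t)$ by at most $C\epsilon/(1-t)$. By (8), the change in $Q$ is also $C\epsilon$-Lipschitz. All constants are locally uniform, which proves the last assertion. ∎

*Proof of Proposition 1.* For a spline $\beta$ and $t\in[t_j,t_{j+1})$, put $N_{k,\beta}(t)=(\Delta\sum_{l>j}\eta_l^2)^{1/2}$ and $w_k(t)=\hat w_j/\Delta$. The penalty in (2) equals $\lambda\int w_kN_{k,\beta}$. Since $\sum_l\phi_l=1$ and $\int\phi_l\le\Delta$, Jensen's inequality gives $N_{k,\beta}\ge N_\beta$.

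We use the stability bound $|\eta_l|\le C_q\sup_{\operatorname{supp}\phi_l}|\beta|$ (de Boor, 2001, Chapter XI). If splines $\beta_k$ converge uniformly to $\beta$, applying it to $\beta_k-\beta(t_l)$ shows that their coefficients satisfy $\max_l|\eta_l-\beta(t_l)|\to0$. Hence $N_{k,\beta_k}\to N_\beta$ and $N_{k,\beta_k}(t)^2\le C(1-t_j)$.

Every element of $\mathcal W$ is a limit of splines in $\mathcal W$, as is seen by approximating its $m$th derivative in $L^2$ and integrating. Under (W2), strong convexity then gives $\bar\beta_k\to\bar\beta$ in $\mathcal W$. Since $\bar\beta(1)\ne0$, for large $k$ we have $c\le w_k(t)\le C/(1-t_j)$, and $w_k\to w$ on $[0,1)$. The same is true under (W1). Dominated convergence, with bound $C(1-t)^{-1/2}$, gives

$$w_kN_{k,\beta_k}\to wN_\beta\ \text{ in }L^1\quad\text{whenever }\beta_k\to\beta\text{ uniformly.} \tag{9}$$

As in Lemma 1, $(\hat\alpha_k,\hat\beta_k)$ is bounded in $\mathbb R\times\mathcal W$, so subsequences converge weakly and uniformly. By (9), weak lower semicontinuity of $\mathcal L$, and comparison with splines converging to $\hat\beta$, each limit minimizes $Q$. Thus $\hat\alpha_k\to\hat\alpha$ and $\hat\beta_k\to\hat\beta$ uniformly, and $\liminf\hat\delta_k\ge\hat\delta$ follows. The same comparisons give $\hat\beta_k\to0$ if $\lambda_t\Delta^{-1/2}\to\infty$, and $\hat\beta_k\to\bar\beta$ if $\lambda_t\Delta^{-1/2}\to0$ and $\bar\beta$ exists.

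Now let $\beta$ minimize some $J_S$, with $\tau=\delta(\beta)<1$, and let $h\in C_c^\infty(\tau,1)$. The quotient $(N_{\beta+\epsilon h}-N_\beta)/\epsilon$ equals $N_h$ on $[\tau,1]$ and tends boundedly to zero on $[0,\tau)$ as $\epsilon\downarrow0$. The roughness term has derivative zero. Hence $\langle S,h\rangle\le\lambda\int_\tau^1wN_h$. This extends to bounded $h$ by dominated convergence, so $\tau$ is admissible for $(S,\lambda w)$.

If $\hat\delta_k\to\tau<1$ along a subsequence, apply the same calculation to (2) in the direction $\sum_lh(t_l)\phi_l$. For large $k$ this function is supported beyond $\hat\delta_k$, and (9) gives the same limiting inequality. ∎

*Proof of Corollary 1.* As $\lambda\to\infty$, the bound $Q(\hat\alpha,\hat\beta)\le Q(0,0)$ keeps $\hat\beta$ bounded in $\mathcal W$ and forces $\int N_{\hat\beta}\to0$. Thus $\hat\beta\to0$ uniformly and $\hat r_i\to Y_i-\bar Y$. Eventually $\hat S$ has no zero. ∎

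*Proof of Proposition 2.* (a) Put $R_\epsilon=(R^2+\epsilon)^{1/2}$ and $N_\epsilon=(N_h^2+\epsilon)^{1/2}$. Then

$$(R_\epsilon N_\epsilon)'\le vN_\epsilon-\frac{S^2N_\epsilon}{2R_\epsilon}-\frac{h^2R_\epsilon}{2N_\epsilon}\le vN_\epsilon-Sh.$$

Integrate and let $\epsilon\downarrow0$. The last assertion follows by taking $R$ constant.

(b) Suppose that $R$ first vanishes at $t_1\le a'$. On $[a,t_1)$ put $\Lambda(t)=\exp\int_a^tv/R$ and $h=S/\Lambda$, and set $h=0$ elsewhere. Then $\{(R/\Lambda)^2\}'=-h^2$, so $N_h=R/\Lambda$ on $[a,t_1)$ and $\|h\|=R(a)$. Also $(RN_h)'=vN_h-Sh$. Integration gives $\langle S,h\rangle=\int_a^{a'}vN_h+R(a)\|h\|$, contradicting (5). ∎

### A.2. The critical constant

Write $U(z)=z^2/2-\kappa$ and $F(\kappa)=\int_0^\infty\exp(-U^2/2)\,dz$. The left side of (6) is $F'(\kappa)$. Integration by parts gives $F''+\kappa F'=-F/2$, so $\exp(\kappa^2/2)F'(\kappa)$ is strictly decreasing. Since $F'(0)>0$ and $F(\kappa)\to0$ as $\kappa\to\infty$, the root $\kappa_*$ exists and is unique, and $F'<0$ beyond it.

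In the next two lemmas, $B$ is a standard Brownian motion with an arbitrary starting point.

**Lemma 2.** *Let $0<\kappa<\kappa_*$, and let $\zeta$ be the first zero of the solution of $R'=\kappa-B^2/(2R)$, $R(0)=\rho>0$. There are $\gamma\in(1/2,1)$ and $C$, depending only on $\kappa$, such that $P(\zeta>L)\le C(\rho/L)^\gamma$.*

*Proof.* Put $U_*=z^2/2-\kappa_*$, $G=\exp(-U_*^2/2)$, and

$$f_*(z)=G(z)+z\int_0^zU_*G=G(z)-z\int_z^\infty U_*G,$$

where the equality is (6). This function is smooth and even, and it vanishes at infinity. It satisfies $f_*''=U_*G$ and $f_*-zf_*'=G$. The latter shows that $f_*/z$ decreases on $(0,\infty)$, so $f_*>0$.

Let $f=f_*+\epsilon$, $\gamma=1/2+\epsilon$ and $Z=B/\sqrt R$. Since $R'=-U(Z)$, Itô's formula shows that $R^\gamma f(Z)$ has drift $R^{\gamma-1}A(Z)$, where

$$A=\tfrac12f''+\tfrac12zUf'-\gamma Uf=-\tfrac12(\kappa_*-\kappa)G-\epsilon U(\tfrac12+f).$$

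On $\{U\ge1\}$ we have $A\le-\epsilon/2$. On the bounded set $\{U<1\}$, $G$ is bounded away from zero. Hence $A\le-c$ everywhere if $\epsilon$ is small. Localization gives $E\int_0^\zeta R^{\gamma-1}\le C\rho^\gamma$.

We may assume that $\rho\le L$. If $\zeta>L$, then $R\le(1+\kappa)L$ on $[0,L]$, so the integral is at least $cL^\gamma$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $\kappa>\kappa_*$, and let $R\ge0$ solve $(R^2)'=B^2-2\kappa R$ with $R(0)>0$. Almost surely there are $K<\infty$ and zeros $u_0>u_1>\cdots$ of $R$ with $u_{i-1}-u_i\ge K^{-i}$ for all $i\ge1$.*

*Proof.* The right side is continuous and nonincreasing in $R^2$, and nonnegative at $R=0$. The equation therefore has a unique nonnegative solution from any nonnegative initial value, and $(B,R)$ is strong Markov.

To see that $R$ reaches zero, let $W$ be a Brownian motion and solve $dZ=dW-\tfrac12ZU(Z)\,dt$ with $Z(0)=B(0)/\sqrt{R(0)}$. This diffusion is ergodic, with invariant density proportional to $\exp(-U^2/2)$. Define

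$$\tilde R(t)=R(0)\exp\int_0^tU(Z),\qquad u(t)=\int_0^t\tilde R.$$

Then $d(Z\tilde R^{1/2})=\tilde R^{1/2}dW$. In the clock $u$, the pair $(Z\tilde R^{1/2},\tilde R)$ is therefore a realization of $(B,R)$ on $[0,u(\infty))$. By the ergodic theorem, $t^{-1}\log\tilde R(t)\to F'(\kappa)/F(\kappa)<0$. Thus $u(\infty)<\infty$, and $R$ vanishes at that time. So does $B$, because $(R^2)'=0$ at an interior zero.

Restart the process from $(0,0)$ and let $\mathcal Z$ be the zero set of $R$. By the Markov property at time 1, $\mathcal Z$ meets $[1,\infty)$ almost surely. It thus meets $[1,M]$ with positive probability for some $M\ge2$. The set $\mathcal Z$ is equivariant under Brownian scaling, which is ergodic. By Birkhoff's theorem, almost surely $\mathcal Z$ meets $[M^{-2j},M^{1-2j}]$ for indices $j_0<j_1<\cdots$ with $j_i=O(i)$. Choosing one zero in each of these intervals gives successive gaps of at least $M^{-2j_i}$. ∎

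### A.3. Proof of Theorem 1

By (1) and (A1), the law of the data is absolutely continuous with respect to the product of $\mu_H^n$ and a $\sigma$-finite measure for the responses. We may therefore fix nonconstant responses and take the $X_i$ independent with law $\mu_H$. For every fixed unit vector $e$, the path $e\cdot\mathbf X$ then has law $\mu_H$.

*Part (a).* We show that, almost surely, (4) fails for $S=e\cdot\mathbf X$ for all unit vectors $e$ and all $\tau$. We use the consecutive increments argument of Dvoretzky et al. (1961). Since $H<1/2$, there is $\epsilon>0$ such that $H'=H-\epsilon$ is positive and $2H'/(2H'+1)\ge H+\epsilon$. The paths are $H'$-Hölder, so (4) implies

$$|S(t)|\le Cud^{-1/2}+Cd^{H'},\qquad t\in[\tau,\tau+u],\quad 0<d\le u.$$

Taking $d=u^{2/(2H'+1)}$ gives $|S(t)|\le Cu^{H+\epsilon}$.

Fix an integer $p$. For all large $M$, the path $S$ then has $p$ consecutive increments of size at most $CM^{-H-\epsilon}$ on the grid of mesh $1/M$. The same holds, with a larger $C$, after $e$ is replaced by the nearest point in an $M^{-2\epsilon}$-net of the sphere. For a given net point and location, the increments multiplied by $M^H$ have a fixed bounded density. For each $C$, the total probability is therefore $O(M^{1+2n\epsilon-p\epsilon})$, which tends to zero if $p$ is large. Proposition 1 completes the proof.

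*Part (b).* Let $e(\mathbf x)=\hat r(\mathbf x)/|\hat r(\mathbf x)|$ for regular $\mathbf x$, and let it be a fixed unit vector otherwise. Put $\hat B=e(\mathbf X)\cdot\mathbf X$. Since $\hat S=\hat s\hat B/\sqrt n$, every point of $\mathcal D\cap[0,1)$ is admissible for $(\hat B,\hat\kappa)$.

If $0\in\mathcal D$, then $\hat\beta=0$, so $e(\mathbf X)$ equals a fixed vector determined by the responses. Then (4) holds at $\tau=0$ for a fixed Brownian motion. This has probability zero, by scaling and Blumenthal's zero-one law.

Now fix a rational $\kappa\in(0,\kappa_*)$. It suffices to exclude admissible points $\tau\in(0,1)$ with $\hat\kappa(\tau)<\kappa$. The difficulty is that $\hat B$ is not a Brownian motion. We deal with this by refitting after deleting a short piece of the curves.

*Step 1: local events.* Let $L_j=2^{-2^j}$. For large $j$, write

$$L=L_j,\qquad \ell=L^2=L_{j+1},\qquad g=\log(1/L),\qquad L'=L/g^4.$$

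For $a\in[L,1-L]$, obtain $\mathbf X^{a,j}$ from $\mathbf X$ by linear interpolation across $(a-L,a+L)$, and put $B^{a,j}=e(\mathbf X^{a,j})\cdot\mathbf X$. Let $E_j(a)$ be the event that

- (i) $|B^{a,j}(a+u)|\le g\sqrt u$ for $\ell\le u\le L$;
- (ii) the solution of $R'=\kappa-(B^{a,j})^2/(2R)$ with $R(a+\ell)=2\kappa\ell$ stays positive on $[a+\ell,a+L']$.

Let $\mathcal G_j$ be generated by $\{\mathbf X(t):|t-a|\ge L_j\}$. These $\sigma$-fields increase with $j$, and $E_j(a)\in\mathcal G_{j+1}$.

*Step 2: their probability.* Given $\mathcal G_j$, the path $B^{a,j}$ is a Brownian bridge on $[a-L,a+L]$. Denote its values at $a+\ell$, $a+L'$ and $a+L$ by $z_0$, $z_1$ and $z_2$. The density of $z_0$ is at most $CL^{-1/2}$. Given $z_0$, the path on $[a+\ell,a+L']$ has density

$$\frac{p_{L-L'}(z_2-z_1)}{p_{L-\ell}(z_2-z_0)}\le C\exp\left\{\frac{(z_1-z_0)(2z_2-z_0-z_1)}{2(L-\ell)}\right\}$$

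with respect to Brownian motion started at $z_0$, where $p_t$ is the $N(0,t)$ density. On (i), $|z_0|,|z_1|\le\sqrt L/g$ and $|z_2|\le g\sqrt L$, so this density is bounded. Also $|z_0|\le gL$. Lemma 2 now gives, for some $c_0>0$ and all large $j$,

$$P\{E_j(a)\mid\mathcal G_j\}\le CL^{-1/2}\,gL\,(\ell/L')^\gamma\le Cg^5L^{1/2+\gamma}\le L^{1+c_0}.$$

Since $L_j=L_{j+1}/L_j$, it follows for large $i$ and all $J\ge i$ that

$$P\Big\{\bigcap_{j=i}^JE_j(a)\Big\}\le(L_{J+1}/L_i)^{1+c_0}. \tag{10}$$

*Step 3: an admissible point forces the events.* Suppose that $\mathbf X$ is regular and that $\tau\in(0,1)$ is admissible, with $\hat\kappa(\tau)<\kappa_1<\kappa$. Uniformly in $a$, we have $\|\mathbf X^{a,j}-\mathbf X\|_{L^1}=o(L)$. Lemma 1 gives $\|B^{a,j}-\hat B\|_\infty=o(L)$.

Let $a\in[\tau,\tau+\ell]$. Since $\hat B(\tau)=0$, Lévy's modulus of continuity gives $|\hat B(a+u)|\le C\sqrt{gu}$ for $\ell\le u\le L$. Thus (i) holds for large $j$. For $h$ vanishing outside $[a+\ell,a+L']$, admissibility and Proposition 2(a) give, respectively,

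$$\langle\hat B,h\rangle\le\kappa_1\int_{a+\ell}^{a+L'}N_h+2\kappa_1\ell\|h\|,$$

$$\langle B^{a,j}-\hat B,h\rangle\le(\kappa-\kappa_1)\int_{a+\ell}^{a+L'}N_h+o(\ell)\|h\|.$$

Adding these and applying Proposition 2(b) proves (ii) for large $j$.

Consequently, for some large $i$ and all $J\ge i$, the set of $a\in[L_i,1-L_i]$ at which $\bigcap_{j=i}^JE_j(a)$ occurs has Lebesgue measure at least $L_{J+1}$. By (10), Fubini's theorem and Markov's inequality, for given $i$ and $J$ this has probability at most $L_{J+1}^{c_0}/L_i^{1+c_0}$. Let $J\to\infty$ and take the union over $i$. ∎

### A.4. Proof of Theorem 2

Put $v=\lambda w$ and $v_0=\min v$. The first lemma is a local energy estimate of the kind used for free boundary problems (Antontsev et al., 2002).

**Lemma 4.** *Let $\beta$ minimize $J_S$ and write $N=N_\beta$. Let $0\le a<\tau<1$, $d=\tau-a$ and $0<\ell\le d/2$. If (5) holds on $[\tau,1]$ with $\rho\ge0$, then*

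$$N(\tau)\le CN(a)\left\{\frac{\rho+\|S\|_{L^2[\tau-\ell,\tau]}}{d}+\Big(\frac{N(a)}{d\,\ell^{2m}}\Big)^{1/2}\right\},$$

*where $C$ depends only on $m$, $\lambda_s$ and $v_0$.*

*Proof.* Let $\chi_0(x)$ be proportional to $\int_0^xz^{2m-1}(1-z)^m\,dz$, with $\chi_0(1)=1$. On $[0,1]$ we have $\chi_0\ge cx^{2m}$ and $|\chi_0^{(m-j)}|\le Cx^{m+j}$. Summing the usual interpolation inequality over dyadic intervals gives

$$\|x^jf^{(j)}\|\le\epsilon\|x^mf^{(m)}\|+C_\epsilon\|f\|,\qquad j<m.$$

Leibniz's rule then yields $\langle f^{(m)},(\chi_0f)^{(m)}\rangle\ge-C\|f\|^2$.

Let $\chi\in C^m$ equal 0 before $\tau-\ell$, equal 1 after $\tau$, and be a rescaled copy of $\chi_0$ in between. Then

$$\langle\beta^{(m)},(\chi\beta)^{(m)}\rangle\ge-C\ell^{-2m}N(a)^2.$$

Put $M^2=\int\chi\beta^2\ge N(\tau)^2$. We may assume that $M>0$. The derivative of $N_{(1+\epsilon\chi)\beta}(t)$ at $\epsilon=0$ is $N(t)^{-1}\int_t^1\chi\beta^2$, read as zero if $N(t)=0$, and the difference quotients are bounded by $N(t)$. This derivative is nonnegative, equals $N(t)$ on $[\tau,1]$, and is at least $M^2/N(a)$ on $[a,\tau-\ell]$. Stationarity of $J_S$ in the direction $\chi\beta$ gives

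$$\frac{v_0d}{2N(a)}M^2+\int_\tau^1vN\le\langle S,\chi\beta\rangle+C\ell^{-2m}N(a)^2.$$

By (5) and the Cauchy–Schwarz inequality,

$$\langle S,\chi\beta\rangle\le\int_\tau^1vN+\big(\rho+\|S\|_{L^2[\tau-\ell,\tau]}\big)M.$$

Solving the resulting quadratic inequality for $M$ proves the lemma. ∎

It suffices to prove Theorem 2 for small $\epsilon$. Fix such an $\epsilon$ and put $I=[s_y-\epsilon,s_y+\epsilon]$.

**Lemma 5.** *Under the hypotheses of Theorem 2, for every small $\nu>0$ there is a Borel set $\mathcal B$ with $\mu_H(\mathcal B)>0$ and the following property. If $B\in\mathcal B$, $s\in I$ and $S=sB/\sqrt n$, then $\|B\|_\infty\le C\nu$, $J_S$ has a minimizer, and every minimizer satisfies $\|\beta\|\le C\nu$ and $|\delta(\beta)-t_0|\le\epsilon$. The constant $C$ does not depend on $\nu$.*

*Proof.* Suppose that $\|S\|_\infty\le C\nu$ with $\nu$ small. The norm equivalence in Lemma 1 gives

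$$J_S(\beta)\ge\frac{\lambda_s}2\|\beta^{(m)}\|^2-C\nu\|\beta^{(m)}\|+\frac12\int vN_\beta.$$

Minimizers therefore exist and, since $J_S(0)=0$, satisfy $N(0)=\|\beta\|\le C\nu$. Our paths will be positive on $[0,t_0-\epsilon]$. A truncation point below 1 is a zero of $S$, so $\delta(\beta)>t_0-\epsilon$. It remains to arrange that $N(t_0+\epsilon)=0$.

*Case $H=1/2$.* Since $\epsilon$ is small, there is $\kappa>\kappa_*$ such that $\sqrt n\,v(t)/s\ge\kappa$ for $s\in I$ and $|t-t_0|\le\epsilon$. Let $v_1>0$ be a lower bound for $\sqrt n\,v(t)/s$ on $[0,1]\times I$.

Apply Lemma 3 with $R(0)=1/(2v_1)$ to a Brownian motion $\tilde B$ started uniformly on $[-1/2,1/2]$. For some nonrandom $K>1$, with positive probability $|\tilde B|<K$ on $[0,K]$ and the conclusion of Lemma 3 holds with $u_0\le K$. Let $\mathcal B$ consist of the paths for which $\tilde B(u)=B(t_0-\nu^2u)/\nu$ has these properties and

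$$|B|\le\nu\text{ on }[t_0,1],\qquad |B|<K\nu\text{ on }[0,t_0],\qquad B>0\text{ on }[0,t_0-\epsilon].$$

The law $\mu_{1/2}$ is equivalent to Wiener measure with Lebesgue initial distribution. Under the latter, $B(t_0)$ has Lebesgue distribution and the increments on the two sides of $t_0$ are independent Brownian motions. The Markov property and the full support of Wiener measure give $\mu_{1/2}(\mathcal B)>0$ once $K\nu^2<\epsilon$. We pass to a Borel subset of the same measure if necessary.

The function $t\mapsto\nu^2R\{(t_0-t)_+/\nu^2\}$ satisfies the hypothesis of Proposition 2(a) for $(B,\sqrt n\,v/s)$ on $[t_0-K\nu^2,1]$. Hence the increasing points $\tau_i=t_0-\nu^2u_i$ are admissible for $(S,v)$. Their gaps satisfy $d_i=\tau_i-\tau_{i-1}\ge\nu^2K^{-i}$.

First apply Lemma 4 in $p$ equal steps across $[0,t_0/2]$, with $\ell=d/2$ and with $\rho=C\nu^2$ from Proposition 2(a). Each step multiplies $N$ by at most $C_p\nu^{1/2}$. Thus $N(\tau_0)=O(\nu^{p/2})$ for every fixed $p$.

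Next put $x_i=N(\tau_i)$ and $\vartheta=1/(4m+2)$. If some $x_i$ is zero, we are done. Otherwise Lemma 4, with $\rho=0$ and $\ell=d_ix_{i-1}^{2\vartheta}/2$, gives

$$x_i\le C(\nu^{-2}K^i)^{m+1/2}x_{i-1}^{1+\vartheta}.$$

Let $A=K^{(m+1/2)/\vartheta}$. As in De Giorgi's iteration, induction gives $x_i\le x_0A^{-i}$ provided that $C\nu^{-2m-1}A^{1+\vartheta}x_0^\vartheta\le1$. This holds for small $\nu$, by the preceding paragraph with $p$ large. Hence $N(t_0)=0$.

*Case $H>1/2$.* The Cameron–Martin space of $B^H$ is the image of $L^2[0,1]$ under Riemann–Liouville integration of order $H+1/2$ (Decreusefond and Üstünel, 1999). Since $\sigma_0>0$, that of $\mu_H$ contains all polynomials. The ball $\mathcal B$ of radius $\nu\epsilon/2$ about $t\mapsto\nu(t_0-t)$ in the Hölder norm of order $1/2$ therefore has positive measure.

Each $B\in\mathcal B$ is positive on $[0,t_0-\epsilon]$ and has a zero $t_*$ within $\epsilon$ of $t_0$, with $|S(t)|\le C\nu|t-t_*|^{1/2}$. For small $\nu$, Proposition 2(a) applies with $R(t)^2=\int_t^{t_*}S^2$ before $t_*$ and $R(t)=v_0(t-t_*)/2$ after it. Thus (5) holds on $[\tau,1]$ with $\rho=C\nu(t_*-\tau)$ for each $\tau<t_*$.

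Apply Lemma 4 along $\tau_i=t_*(1-2^{-i})$ with $\ell=d/2$. The numbers $x_i=2^{(2m+1)i}N(\tau_i)$ satisfy $x_0\le C\nu$ and $x_i\le Cx_{i-1}(\nu+x_{i-1}^{1/2})$. They tend to zero if $\nu$ is small, so $N(t_*)=0$. ∎

*Completion of the proof.* It remains to show that the paths in Lemma 5 arise as fitted scores with positive probability. Given the responses $y$, the law of $\mathbf X$ is equivalent to $\mu_H^n$, so we work under $\mu_H^n$. Let $\mathcal T$ be the set of $\mathbf X$ for which $|\hat\delta-t_0|\le\epsilon$ and $\hat s\in I$.

Let $V$ be the space of vectors in $\mathbb R^n$ with zero sum, let $\mathbb S$ be its unit sphere, and put $e_0=(y-\bar y\mathbf 1)/(\sqrt n\,s_y)$. For $s\in I$ and $e\in\mathbb S$ near $e_0$, define

$$\Theta_i(s,e)=(b')^{-1}(y_i-\sqrt n\,se_i),\qquad i=1,\dots,n.$$

The function $s\mapsto e_0\cdot\Theta(s,e_0)$ is strictly decreasing and vanishes at $s_y$. There is thus a neighborhood $\mathcal U$ of $e_0$ on which $e\cdot\Theta(s,e)$ exceeds some $c>0$ at the left end of $I$ and is below $-c$ at the right end.

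Take $\mathcal B$ from Lemma 5. For minimizers $\beta$ of $J_S$ and $\tilde\beta$ of $J_{\tilde S}$, adding the variational inequalities gives

$$\lambda_s\|(\beta-\tilde\beta)^{(m)}\|^2\le\langle S-\tilde S,\beta-\tilde\beta\rangle.$$

The minimizers in Lemma 5 vanish on $[t_0+\epsilon,1]$. By Poincaré's inequality, the minimizer $\beta_{s,B}$ is therefore unique and continuous in $(s,B)$. Moreover, $|\langle B,\beta_{s,B}\rangle|\le C\nu^2$. For small $\nu$, the intermediate value theorem gives, for every $(B,e)\in\mathcal B\times\mathcal U$, an $s\in I$ such that

$$e\cdot\Theta(s,e)=\langle B,\beta_{s,B}\rangle. \tag{11}$$

The function $\beta_{s,B}$ is nonzero and truncated, so it is not a polynomial. It therefore has a nonzero inner product with some Legendre polynomial on $[0,1]$ of degree at least $m$. By countability, there are one such polynomial $\psi$ and a set $\mathcal H\subset\mathcal B\times\mathcal U$ of positive product measure on which (11) has a solution with $\langle\psi,\beta_{s,B}\rangle\neq0$. The sets involved are analytic, hence measurable. By the Cameron–Martin theorem,

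$$\mathcal H'=\{(\mathbf X,e,u):(e\cdot\mathbf X+u\psi,e)\in\mathcal H\}$$

has positive measure under the product of $\mu_H^n$, surface measure on $\mathbb S$ and Lebesgue measure on $\mathbb R$.

Given a triple in $\mathcal H'$, put $B=e\cdot\mathbf X+u\psi$ and take $s$ and $\beta=\beta_{s,B}$ as above. Choose $\alpha\in\mathbb R$ and $z\in V$ such that

$$\Theta_i(s,e)=\alpha+\langle X_i,\beta\rangle+z_i\langle\psi,\beta\rangle,\qquad i=1,\dots,n.$$

Taking the inner product with $e$ and using (11) gives $e\cdot z=u$. For the predictors $\mathbf X+z\psi$, the pair $(\alpha,\beta)$ thus has residual vector $\sqrt n\,se\in V$ and residual score $sB/\sqrt n$, so it minimizes $Q$. For almost every $\mathbf X$, all the data $\mathbf X+z\psi$ are regular, because $\psi$ is orthogonal to the polynomials of degree less than $m$. Hence $\mathbf X+z\psi\in\mathcal T$ and $(e,u)=\Psi_{\mathbf X}(z)$, where

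$$\Psi_{\mathbf X}(z)=\big(e(\mathbf X+z\psi),\ e(\mathbf X+z\psi)\cdot z\big)$$

and $e(\cdot)$ is the normalized residual map of Section A.3.

By Lemma 1, $\Psi_{\mathbf X}:V\to\mathbb S\times\mathbb R$ is locally Lipschitz. Both spaces have dimension $n-1$, so it maps null sets to null sets. If $\mu_H^n(\mathcal T)=0$, the Cameron–Martin and Fubini theorems would make $\{z:\mathbf X+z\psi\in\mathcal T\}$ null for almost every $\mathbf X$. Almost every section of $\mathcal H'$ would then be null, a contradiction. ∎
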